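# Order-optimal accuracy of arbitrarily long close formations maneuvering with a small load-factor margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately an arbitrarily long echelon can follow a maneuvering leader. The aircraft obey the nonlinear three-dimensional point-mass equations of coordinated flight. Each follower aims at a slot on the wing axis of its predecessor, and the wake is frozen in the air. Load factors are restricted to a margin $\eta$, which is below an absolute constant. The leader maneuvers smoothly about a fixed route, with transverse accelerations at most $\bar\mu\le\sqrt\eta$ in units of gravity and slopes at most $\bar\chi\le1/2$. Under a compatibility condition on these two bounds, the best relative slot error that can be guaranteed for all formation sizes has order
$$\min\{\bar\mu,\ \bar\mu^2/\eta\}+\bar\chi^2 .$$
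A causal guidance law attains this order, with a constant that depends only on the normalized stagger time. The law is the same for every follower and uses only the planned motion of the predecessor. The lower bound holds for every controller, including centralized controllers that know the whole maneuver in advance.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf B_k$ | Unit vector along the wing axis of aircraft $k$ |
| $c$, $h$ | Guidance gain and filter half-width |
| $d$, $g$ | Optimal lateral spacing and gravitational acceleration |
| $e_k$ | Slot error between aircraft $k$ and $k+1$ |
| $\mathcal E$ | Accuracy scale, Eq. (1) |
| $N$ | Number of followers |
| $n_k$, $\eta$ | Load factor and load-factor margin |
| $\mathbf p_k=(x_k,y_k,z_k)$ | Position, with $z_k$ the altitude |
| $V$, $V_k$ | Nominal speed and airspeed |
| $\gamma_k$, $\chi_k$, $\mu_k$ | Flight path, heading, and bank angles |
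| $\bar\mu$, $\bar\chi$ | Bounds on the accelerations and slopes of the leader |
| $\tau$ | Stagger time between consecutive aircraft |

## I. Introduction

An aircraft saves fuel by flying in the upwash of another, but the useful region is narrow. According to [1, 2], keeping 90% of the benefit calls for position errors below 5% of the span. The region is also attached to the wind frame of the aircraft ahead, so it moves vertically whenever that aircraft banks. Zhang and Liu [1] designed a nonlinear controller with which one follower tracks this moving position, and they stated that the design extends readily to larger formations. This raises the question of what accuracy a long formation can keep during maneuvers.

Long formations have mostly been studied with linear models. Allen et al. [3] found string instability in a linear formation controller, and Seiler et al. [4] traced this effect to an integral constraint on linear feedback. Riehl et al. [5] achieved both string stability and energy savings for a linearized aircraft with a constant inertial offset. Such an offset does not rotate with the bank of the predecessor. The lateral string stability theory for road platoons [6] has no such coupling either.

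Maneuvering formations have been treated under geometric restrictions. The cooperative design in [7] keeps all aircraft at one altitude, which leaves a slot error of first order in the bank angle. Challa and Ratnoo [8] found the feasible turn radii and speeds for a prescribed formation geometry. Morbidi et al. [9] gave feasibility conditions for planar chains with tolerance sets. These works do not determine the best accuracy of a formation that may deform in three dimensions.

In this paper, that accuracy is shown to have the order
$$\mathcal E=\min\{\bar\mu,\ \bar\mu^2/\eta\}+\bar\chi^2 . \tag{1}$$
The setting is the nonlinear point-mass model with a frozen wake, a small load-factor margin $\eta$, and smooth maneuvers about a fixed route. For a level leader, $\bar\mu$ bounds the bank and $\bar\chi$ bounds the heading. The result has two parts.

1. A causal predecessor-following law keeps every slot error of order $\mathcal E$, for any number of aircraft and any fixed positive stagger time (Theorem 1). When $\bar\mu\le\eta$, the error is therefore quadratic in the bank angle.
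2. If the leader flies a sustained weave, however slowly, no controller does better than order $\mathcal E$ in a sufficiently long formation (Theorem 2). Raising the gains cannot remove this error.

The constants are not optimized, so these results are scaling laws rather than numerical design limits. The proofs adapt three classical ideas: monotone difference schemes [10], maximal regularity in Hölder spaces [11], and the cancellation of quadratic terms used in compensated compactness [12]. The use of a time delay between vehicles is related to the spacing policy in [13].

Section II collects analytical tools, and Section III states the problem. The guidance law is analyzed in Section IV and the lower bound is proved in Section V. Section VI concludes. The lemmas and the proposition are proved in the appendices.

## II. Preliminaries

The letter $C$ denotes positive absolute constants. The notation $f\lesssim f_1$ means $f\le Cf_1$, and constants in $O(\cdot)$ are also absolute. For a function on $\mathbb R$, let $\|f\|=\sup|f|$ and
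$$[f]=\sup_{s\ne r}\frac{|f(s)-f(r)|}{|s-r|^{1/2}},\qquad \|f\|_*=\|f\|+\|f'\|+\|f''\|+[f''].$$
The standard product and interpolation inequalities give
$$\|f_1f_2\|_*\lesssim\|f_1\|_*\|f_2\|_*,\qquad \|f\|_*\lesssim\|f\|+[f''],\qquad \|f\|_*\lesssim\|f\|+\|f'\|_* . \tag{2}$$
Every bounded $C^1$ function $f$ has a *maximizing sequence*, meaning points along which $f\to\sup f$ and $f'\to0$.

For bounded $f$, let $\langle f\rangle$ be the limit of $\frac1{2L}\int_{-L}^Lf$ along a fixed free ultrafilter on the positive integers $L$. This mean is linear, positive, and translation invariant. It vanishes on derivatives of bounded Lipschitz functions, so integration by parts leaves no boundary terms.

If $f$, $f'$, and $f''$ are bounded, averaging Taylor's formula gives $\langle|f'|\rangle\le2\langle|f|\rangle/r+r\langle|f''|\rangle$ for every $r>0$. This yields Landau's inequality in the form
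$$\langle|f'|\rangle^2\le8\langle|f|\rangle\langle|f''|\rangle . \tag{3}$$

For $h>0$, define a filter kernel and a moving average by
$$K(s)=\frac3{2h}\Big(1-\frac{|s|}h\Big)_+^2,\qquad (Jf)(s)=\frac1{2h}\int_{-h}^hf(s-r)\,dr .$$
The kernel is even and has unit mass. Direct calculation gives
$$(K*f)''=\frac6{h^2}(J-I)f,\qquad |K'|\le\frac3{h^2},\qquad \int|K'|=\frac3h . \tag{4}$$

**Lemma 1.** *Let $q_k$ and $R_k$ be bounded functions with $q_{k+1}=q_k+\frac12(J-I)(q_k+R_k)$. Then*
$$[q_k]\le[q_0]+C\max_{j<k}[R_j],$$
*where $C$ is independent of $h$ and $k$.*

## III. Formulation of the formation problem at dynamic operation

Lengths are measured in units of $d$ and time in units of $\sqrt{d/g}$, so that $d=g=1$. The nominal speed is assumed to satisfy $V\ge1$. For the F-16 case in [1], the time unit is about one second and $V\approx21$.

Aircraft $0$ leads, and aircraft $k+1$ follows aircraft $k$ on the side of increasing $y$. A V formation consists of this echelon and its mirror image. Each aircraft obeys
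$$\begin{aligned}
\dot{\mathbf p}_k&=V_k(\cos\gamma_k\cos\chi_k,\ \cos\gamma_k\sin\chi_k,\ \sin\gamma_k),\\
V_k\dot\gamma_k&=n_k\cos\mu_k-\cos\gamma_k,\qquad V_k\cos\gamma_k\,\dot\chi_k=n_k\sin\mu_k .
\end{aligned} \tag{5}$$
These are the outer-loop equations of [1] without side force or wind. The inputs $\dot V_k$, $n_k\ge0$, and $\mu_k$ are piecewise continuous, and they include any vortex-induced drag and lift. The wing axis is
$$\mathbf B_k=\cos\mu_k\,(-\sin\chi_k,\ \cos\chi_k,\ 0)-\sin\mu_k\,(-\sin\gamma_k\cos\chi_k,\ -\sin\gamma_k\sin\chi_k,\ \cos\gamma_k). \tag{6}$$
It is orthogonal to the velocity and to the specific force $\mathbf f_k=\ddot{\mathbf p}_k+(0,0,1)$.

**Definition 1.** A solution of (5) on $\mathbb R$ is *admissible* if, at all times,
$$V/2\le V_k\le2V,\qquad |\gamma_k|,|\chi_k|\le\pi/4,\qquad 1-\eta\le n_k\cos\mu_k\le n_k\le1+\eta .$$

The optimal position lies one unit along the wing axis [1]. The wake reaches the follower after a delay [5], and each wake element is assumed to keep the position and orientation with which it was shed. The slot laid at time $t$ is therefore $\mathbf p_k(t)+\mathbf B_k(t)$. Reference [1] instead extrapolates the current wind frame backward. The two descriptions agree in steady straight flight.

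**Definition 2.** The *slot error* is the largest distance by which the follower misses a slot:
$$e_k=\sup_t\ \inf_{t'}\ \big|\mathbf p_{k+1}(t')-\mathbf p_k(t)-\mathbf B_k(t)\big| .$$

**Assumption 1.** Let $0<\bar\mu\le\sqrt\eta$ and $0<\bar\chi\le1/2$. The leader is admissible and flies $\mathbf p_0(t)=(Vt,y_0(t),z_0(t))$, where
$$|\dot y_0|,|\dot z_0|\le V\bar\chi,\qquad |y_0^{(j)}|,|z_0^{(j)}|\le\bar\mu\quad(j=2,3,4,5).$$

Throughout, $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant.

Two simple strategies show the difficulty. If all aircraft stay level at one altitude, (6) gives $e_0\ge\sup|\sin\mu_0|$. If the formation rolls as one rigid wing, aircraft $k$ needs a vertical acceleration of about $-k\ddot\mu_0$, which is inadmissible for large $k$.

## IV. Nonlinear formation guidance design

### A. Predecessor-following law

Aircraft $k$ is assigned the position $(Vs,y_k(s),z_k(s))$, where $s=t-k\tau$. In this section all signals are functions of $s$. Put
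$$\nu_k=\frac{\ddot y_k}{1+\ddot z_k},\qquad \xi_k=\frac{\nu_k\dot z_k-\dot y_k}V,\qquad \theta_k=\nu_k+\frac{\xi_k\dot z_k}V .$$
Orthogonality to the velocity and to $\mathbf f_k$ gives
$$\mathbf B_k=\frac{(\xi_k,\ 1,\ -\nu_k)}{\sqrt{1+\xi_k^2+\nu_k^2}} . \tag{7}$$
The signal $\theta_k$ measures the tilt of the wake in a plane $x=\text{const}$. It equals $\tan\mu_k$ when the velocity points along the route. The design parameters are
$$\sigma=\frac\eta{40},\qquad c=\max\Big\{\frac{\bar\mu}\sigma,\ \frac{\bar\chi}{\sqrt\sigma}\Big\},\qquad h=\sqrt{12c}.$$
If $h\le\min\{1,\tau\}$, the guidance law is
$$y_{k+1}=y_k+1+c\,K*\theta_k,\qquad z_{k+1}=z_k-K*\theta_k . \tag{8}$$
Otherwise it is
$$y_{k+1}=y_k+1,\qquad z_{k+1}=z_k . \tag{9}$$

Law (8) is causal because $h\le\tau$. By (4), it produces the position, velocity, and acceleration of a follower from those of its predecessor without differentiation.

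The second equation in (8) follows the tilt of the wake. The first moves the follower deliberately off its slot, toward the inside of the turn. This displacement makes the tilt diffuse along the formation, so that aircraft farther back roll more gradually.

**Theorem 1.** *Let $\eta\le\eta_0$, $V\ge1$, and $\tau>0$, and let Assumption 1 hold. Every follower generated by the above law is admissible, and*
$$e_k\lesssim(1+\tau^{-2})\,\mathcal E\qquad\text{for all }k\ge0 .$$
*Furthermore, $\inf\theta_k\le\theta_{k+1}\le\sup\theta_k$, and the first two derivatives of $n_k$ and $\mu_k$ are bounded by an absolute constant.*

*Proof.* The first four steps treat (8), for which $c\le1/12$. The last step treats (9). Introduce
$$a_k=\frac{\ddot y_k}c,\qquad b_k=\ddot z_k,\qquad u_k=\frac{\dot y_k}{cV},\qquad v_k=\frac{\dot z_k}V,\qquad \vartheta_k=\frac{\theta_k}c .$$
Then
$$\vartheta_k=\Phi(a_k,b_k,u_k,v_k),\qquad \Phi(a,b,u,v)=\frac{a(1+v^2)}{1+b}-uv . \tag{10}$$
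Equations (4) and (8) give
$$a_{k+1}-a_k=b_k-b_{k+1}=\tfrac12(J-I)\vartheta_k,\qquad u_{k+1}-u_k=v_k-v_{k+1}=\tfrac cV K'*\vartheta_k . \tag{11}$$
By the choice of $c$, one has $|a_0|,|b_0|\le\sigma$ and $|u_0|,|v_0|\le\sqrt\sigma$. The sums $a_k+b_k$ and $u_k+v_k$ do not depend on $k$, so
$$|a_k+b_k|\le2\sigma,\qquad |u_k+v_k|\le2\sqrt\sigma . \tag{12}$$

*Step 1: maximum principle.* We show by induction that
$$|\vartheta_k|\le3\sigma,\quad |a_k|\le20\sigma,\quad |b_k|\le22\sigma,\quad |u_k|\le3\sqrt\sigma,\quad |v_k|\le5\sqrt\sigma . \tag{13}$$
This holds for $k=0$. Suppose it holds for $k$. The two increments in (11) are then at most $3\sigma$ and $\sigma$ in magnitude. On the segment joining the arguments of $\Phi$ at indices $k$ and $k+1$, it follows that $|a|,|b|\le25\sigma$ and $|u|,|v|\le6\sqrt\sigma$.

Let $P(s)$ and $Q(s)$ be the averages of $\Phi_a-\Phi_b$ and $\Phi_u-\Phi_v$ over that segment. Then $P=1+O(\sigma)$ and $Q=O(\sqrt\sigma)$. For small $\eta_0$, this gives $1/2\le P\le2$ and $|Q|\le1/2$. From (10) and (11),
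$$\vartheta_{k+1}(s)=\Big(1-\frac{P(s)}2\Big)\vartheta_k(s)+\int_{-h}^h\Big(\frac{P(s)}{4h}+\frac{cQ(s)}VK'(r)\Big)\vartheta_k(s-r)\,dr .$$
All weights are nonnegative, since $h\le1$, $V\ge1$, and $c|K'|\le1/4$. Their total mass is one, since $\int K'=0$. Hence $\inf\vartheta_k\le\vartheta_{k+1}\le\sup\vartheta_k$.

Let $U=\|u_{k+1}\|$. Take a maximizing sequence for whichever of $\pm u_{k+1}$ has supremum $U$. Along it, $a_{k+1}=V\dot u_{k+1}\to0$. Equations (10) and (12) then give $U(U-2\sqrt\sigma)\le3\sigma$. Thus $U\le3\sqrt\sigma$, and $|v_{k+1}|\le5\sqrt\sigma$ by (12). Solving (10) for $a_{k+1}$ gives
$$|a_{k+1}|\le(1+25\sigma)(3\sigma+15\sigma)\le20\sigma .$$
Finally, $|b_{k+1}|\le22\sigma$ by (12). This proves (13).

*Step 2: uniform smoothness.* Write $\vartheta_k=a_k+R_k$, where
$$R_k=a_k\frac{v_k^2-b_k}{1+b_k}-u_kv_k .$$
Assumption 1 gives $\|a_0\|_*+\|b_0\|_*\lesssim\sigma$. Suppose that $\|a_j\|_*\le M\sigma$ for all $j\le k$, with $M\ge1$. Then $\|b_j\|_*\lesssim M\sigma$, because $a_j+b_j=a_0+b_0$. Since $\dot u_j=a_j/V$ and $\dot v_j=b_j/V$, Eqs. (2) and (13) give
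$$\|u_j\|_*+\|v_j\|_*\lesssim\sqrt\sigma+M\sigma .$$
If $M^2\sigma$ is below a small absolute constant, the product inequality in (2) gives $\|R_j\|_*\lesssim\sigma$. The constant here is independent of $M$.

Apply Lemma 1 to the second derivatives of $a_j$ and $R_j$. This gives $[\ddot a_{k+1}]\lesssim\sigma$. By (2) and (13), $\|a_{k+1}\|_*\le C_1\sigma$, with $C_1$ independent of $M$. Choose $M\ge C_1$ large enough to cover $k=0$, and then choose $\eta_0$. The induction closes, and
$$\|a_k\|_*+\|b_k\|_*+\|\vartheta_k\|_*\lesssim\sigma\qquad\text{for all }k . \tag{14}$$

*Step 3: admissibility.* The velocity is $V(1,cu_k,v_k)$, so (13) gives the speed and angle limits. It also gives $\cos\gamma_k\ge1-13\sigma$. The specific force is $\mathbf f_k=(0,ca_k,1+b_k)$. Therefore $n_k\le|\mathbf f_k|\le1+24\sigma$, and
$$n_k\cos\mu_k=(1+b_k)\cos\gamma_k-ca_k\sin\gamma_k\sin\chi_k\ge1-37\sigma .$$
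Since $\eta=40\sigma$, the aircraft is admissible. Both $n_k$ and $\mu_k$ are smooth functions of $(ca_k,b_k,cu_k,v_k)$, so (14) bounds their first two derivatives.

*Step 4: accuracy.* By (13), $|\nu_k|\lesssim c\sigma$ and $|\xi_k|\lesssim c\sqrt\sigma$. Equation (7) becomes
$$\mathbf B_k=(\xi_k,1,-\nu_k)+O(c^2\sigma).$$
By Taylor's formula, the position of the follower at parameter $s+\xi_k(s)/V$, minus that of the predecessor at $s$, is
$$\big(\xi_k,\ \ 1+c^2K*\vartheta_k+c\,\xi_ku_{k+1},\ \ -cK*\vartheta_k+\xi_kv_{k+1}\big)+O(\xi_k^2).$$
The second component is $1+O(c^2\sigma)$. Since $\nu_k+\xi_kv_k=c\vartheta_k$, the third component differs from $-\nu_k$ by
$$c(\vartheta_k-K*\vartheta_k)+\xi_k(v_{k+1}-v_k)+O(c^2\sigma).$$
The kernel is even, so (14) gives $|\vartheta_k-K*\vartheta_k|\le h^2\|\ddot\vartheta_k\|\lesssim c\sigma$. Also, $|v_{k+1}-v_k|\le c\|\dot\vartheta_k\|\lesssim c\sigma$. Hence
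$$e_k\lesssim c^2\sigma=\max\{\bar\mu^2/\sigma,\ \bar\chi^2\}\lesssim\mathcal E ,$$
where the last inequality uses $\bar\mu\le c\sigma\le\eta$.

*Step 5: law (9).* Every follower flies a translate of the leader's trajectory. Admissibility, the tilt inequality, and the derivative bounds are therefore immediate. Now $|\nu_k|\lesssim\bar\mu$ and $|\xi_k|\lesssim\bar\chi$, so the comparison point of Step 4 gives $e_k\lesssim\bar\mu+\bar\chi^2$.

This is sufficient if $\bar\mu\ge\eta$. If $\bar\mu<\eta$, recall that (9) is used only when $12c>\min\{1,\tau^2\}$. Consequently,
$$\bar\mu\le12(1+\tau^{-2})\,c\bar\mu\lesssim(1+\tau^{-2})(\bar\mu^2/\eta+\bar\chi^2)=(1+\tau^{-2})\,\mathcal E .\qquad\blacksquare$$

The law generates references for a tracking controller such as that of [1]. Suppose each aircraft transmits its planned motion, and tracks that plan with errors of at most $\varepsilon_t$ in position and in wing axis. By the triangle inequality, each $e_k$ increases by at most $3\varepsilon_t$. Tracking errors therefore do not accumulate along the formation.

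### B. Turns through arbitrary angles

For formations of moderate length, the restriction on heading can be removed. Let the leader fly level at constant speed $V$, with lateral acceleration $\alpha=V\dot\chi_0$. At time $s+k\tau$, place aircraft $k$ at a horizontal distance $w_k(s)$ abeam of $\mathbf p_0(s)$ and at a height $z_k(s)$ above it. Set $z_0=0$ and
$$w_k=k-cz_k,\qquad z_{k+1}=z_k-K*\theta_k,\qquad \theta_k=\frac{\alpha+\ddot w_k}{1+\ddot z_k},\qquad c=\frac{\bar\mu}\sigma . \tag{15}$$

**Proposition 1.** *Let $\eta\le\eta_0$, and let $\alpha$ and its first three derivatives be bounded by $\bar\mu$. Suppose that $h=\sqrt{12c}\le\min\{1,\tau\}$ and $1\le N\le V$. The $N$ followers given by (15) satisfy all limits in Definition 1 except the one on heading. Their slot errors satisfy $e_k\lesssim\bar\mu^2/\eta$, whatever the total angle turned.*

## V. Accuracy limit for arbitrary controllers

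In this section the followers fly arbitrary admissible trajectories. No restriction is placed on their information, thrust, roll rate, or stagger. Their tracks are regarded as functions of $x$, and primes and means refer to $x$.

**Lemma 2.** *The track of an admissible aircraft is a graph $(x,y(x),z(x))$ over $\mathbb R$, with Lipschitz first derivatives. It satisfies*
$$y'=\tan\chi,\qquad |\mu|+|\gamma|+|z'|\lesssim\sqrt\eta,\qquad V^2|z''|\lesssim\eta,\qquad V^2y''=\lambda\sin\mu,$$
*where $1\lesssim\lambda(x)\lesssim1$.*

The next lemma bounds the total amount of banking and of heading deviation that an accurate formation can contain. Define
$$Y_k=y_k-k,\qquad \mathcal M_m=\sum_{k<m}\langle\mu_k^2\rangle,\qquad \mathcal X_m=\sum_{k<m}\langle y_k'^2\rangle .$$

**Lemma 3.** *Let aircraft $0,\dots,m$ be admissible, with $z_0=0$, $|y_0|\le A$, and $e_k\le\epsilon\le1$ for $k<m$. Then*
$$\mathcal M_m\lesssim\eta(A+m\epsilon)+m\epsilon^2,\qquad \mathcal X_m\lesssim A+m\epsilon . \tag{16}$$
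*Moreover, $Y_m$ is bounded, and*
$$\sup Y_m\le A+Cm\epsilon,\qquad \langle Y_m\rangle\ge\langle Y_0\rangle-C(\eta A+m\epsilon). \tag{17}$$

**Theorem 2.** *Let $\eta\le\eta_0$ and $V\ge1$. Let the leader fly $\mathbf p_0(t)=(Vt,A\sin\omega t,0)$ with $A>0$ and $0<\omega\le1$. Put $\bar\mu=A\omega^2$ and $\bar\chi=A\omega/V$, and suppose that $\bar\mu\le\sqrt\eta$ and $\bar\chi\le1/2$. If $N\ge CA/\mathcal E$, then any $N$ admissible followers satisfy*
$$\max_{k<N}e_k\ge\mathcal E/C .$$

*Proof.* The leader is admissible, since $n_0\cos\mu_0=1$ and $n_0\le\sqrt{1+\bar\mu^2}$. We show that the weave persists far down an accurate formation, and then compare this with (16).

Fix a small absolute constant $\delta$, and then a much smaller one, $\delta_1$. Put
$$\epsilon=\delta_1\mathcal E,\qquad m=\lfloor\delta A/\epsilon\rfloor .$$
Suppose that $N\ge m$ and that $e_k\le\epsilon$ for all $k<m$. The constants below may depend on $\delta$, but not on $\delta_1$.

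Since $\bar\mu\le A$ and $\bar\chi^2=A\bar\mu/V^2\le A$, one has $\mathcal E\le2A$. For $\delta_1\le\delta/4$, it follows that $m\ge2$ and
$$\delta A/2\le m\epsilon\le\delta A . \tag{18}$$

*Step 1: each track stays high on a set of positive density.* Let $1\le k\le m$. For small $\delta$ and $\eta_0$, Eq. (17) gives $Y_k\le1.1A$ and $\langle Y_k\rangle\ge-0.1A$. Hence
$$\langle|Y_k|\rangle\le2.3A, \tag{19}$$
and the set $G=\{x:Y_k(x)\ge-A/2\}$ satisfies $\langle1_G\rangle\ge1/4$.

*Step 2: the troughs persist.* Given $x\in G$, choose a trough $x_*$ of the leader's track with $|x-x_*|\le\pi A/\bar\chi$. Each point of a track lies within $1+\epsilon$ of the next track. Track $k$ therefore has a point within $k(1+\epsilon)$ of $(x_*,-A,0)$.

Let $\tilde x$ be the abscissa of this point, and put $r=|\tilde x-x_*|\le2k$. Then
$$Y_k(\tilde x)\le-A-k+\sqrt{k^2(1+\epsilon)^2-r^2}\le-0.9A-\frac{r^2}{4k}.$$
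The average of $|y_k'|$ over the interval between $x$ and $\tilde x$ is thus at least
$$\frac{0.4A+r^2/(4k)}{\pi A/\bar\chi+r}\ \ge\ \frac{0.2A+r\sqrt{A/(5k)}}{\pi A/\bar\chi+r}\ \ge\ \frac1{16}\min\Big\{\bar\chi,\sqrt{A/k}\Big\}.$$

For $x\in G\cap[-L,L]$, these closed intervals cover $G\cap[-L,L]$, and their lengths are bounded independently of $L$. Vitali's covering lemma gives a disjoint subfamily whose total length is at least one fifth of the measure of that set. Passing to the mean yields
$$\langle|y_k'|\rangle\gtrsim\sqrt{\frac A{k_0+k}},\qquad k_0=\frac A{\bar\chi^2}. \tag{20}$$
This also holds for $k=0$, by direct calculation.

*Step 3: the heading term.* Square (20), apply the Cauchy–Schwarz inequality, and sum over $k<m$. With (16) and (18), this gives
$$A\ln(1+m/k_0)\lesssim\mathcal X_m\lesssim A .$$
Therefore $m\lesssim k_0$. By (18), $\bar\chi^2\lesssim\epsilon$.

*Step 4: the bank term.* Since $m\lesssim k_0$, Eq. (20) gives $\langle|y_k'|\rangle\gtrsim\bar\chi$ for every $k<m$. Apply (3) to $Y_k$ and use (19), which also holds for $k=0$. The result is
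$$\langle|y_k''|\rangle\gtrsim\bar\chi^2/A=\bar\mu/V^2 .$$
By Lemma 2, $\langle\mu_k^2\rangle\gtrsim\bar\mu^2$. Equations (16) and (18) now give
$$m\bar\mu^2\lesssim\mathcal M_m\lesssim m(\eta\epsilon+\epsilon^2).$$
Hence $\min\{\bar\mu,\bar\mu^2/\eta\}\lesssim\epsilon$.

Steps 3 and 4 together give $\mathcal E\le C\delta_1\mathcal E$. This is a contradiction for small $\delta_1$. $\blacksquare$

The two theorems match. Let $E^*$ be the infimum of the tolerances that admissible followers can meet for every $N$ and every leader satisfying Assumption 1.

**Corollary 1.** *If $\eta\le\eta_0$, $V\ge1$, $0<\bar\chi\le1/2$, and $0<\bar\mu\le\min\{\sqrt\eta,V\bar\chi\}$, then*
$$\mathcal E/C\le E^*\le C\mathcal E .$$

*Proof.* For the upper bound, use Theorem 1 with $\tau=1$. For the lower bound, use Theorem 2 with $\omega=\bar\mu/(V\bar\chi)$ and $A=\bar\mu/\omega^2$. This leader satisfies Assumption 1. $\blacksquare$

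The compatibility condition $\bar\mu\le V\bar\chi$ says that the slope limit allows the leader to hold its peak acceleration for one time unit.

Within this range, and up to absolute constants, a tolerance $\epsilon$ can be guaranteed for every formation size exactly when
$$\bar\mu\lesssim\epsilon+\sqrt{\epsilon\eta}\qquad\text{and}\qquad\bar\chi\lesssim\sqrt\epsilon .$$
A formation held at one altitude is restricted to $\bar\mu\lesssim\epsilon$. When $\epsilon\ll\eta$, three-dimensional deformation therefore raises the permitted bank by a factor of order $\sqrt{\eta/\epsilon}$. The order of the permitted heading deviation does not depend on the load-factor margin.

## VI. Conclusions

For point-mass aircraft with a frozen wake and a small load-factor margin, the worst-case accuracy of arbitrarily long close formations was determined up to constants. An explicit predecessor-following law attains this accuracy, and the wake tilt obeys a maximum principle under that law. At a fixed stagger time, central coordination and advance knowledge of the maneuver can improve on it only by a constant factor.

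The lower bound uses sustained weaves, and it does not assert that every individual maneuver is equally hard. Wake descent, side forces, and turbulence lie outside the model. The threshold $\eta_0$ and the best constants have not been evaluated.

## Appendix A: Proof of Lemma 1

Let $S=(I+J)/2$ and $\rho=\max_{j<k}[R_j]$. Solving the recursion and expanding the powers of $S$ gives
$$q_k=S^kq_0-\sum_{i=0}^{k-1}F_i,\qquad F_i=(I-J)J^i\tilde R_i,\qquad \tilde R_i=\sum_{l=i}^{k-1}2^{-l-1}\binom liR_{k-1-l}.$$
Since $\sum_{l\ge i}2^{-l-1}\binom li=1$, one has $[\tilde R_i]\le\rho$. Averaging does not increase $[\cdot]$. Thus $[S^kq_0]\le[q_0]$, and the terms with $i<3$ contribute at most $6\rho$.

Put $\ell_i=h\sqrt i$. The kernel $j_i$ of $J^i$ is even and nonincreasing on $(0,\infty)$, since convolution preserves this property. Its peak satisfies $j_i(0)\lesssim1/\ell_i$. This is immediate for $i=1$, and follows for $i\ge2$ by Fourier inversion of $(\sin h\omega/(h\omega))^i$.

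The measure $dj_i$ has zero mass, has total variation $2j_i(0)$, and satisfies $\int|s|\,|dj_i|=1$. By the Cauchy–Schwarz inequality, $\int|s|^{1/2}|dj_i|\lesssim\ell_i^{-1/2}$. Therefore
$$\|(J^if)'\|\lesssim\ell_i^{-1}\|f\|,\qquad \|(J^if)'\|\lesssim\ell_i^{-1/2}[f].$$
For $i\ge3$, split $J^i$ into three factors with comparable exponents. This gives $\|(J^if)^{(p)}\|\lesssim\ell_i^{1/2-p}[f]$ for $p=2,3$. By (4), $F_i=-\frac{h^2}6K*(J^i\tilde R_i)''$, so
$$\|F_i\|\lesssim\rho\,\ell_i^{1/2}/i,\qquad \|F_i'\|\lesssim\rho\,\ell_i^{-1/2}/i .$$
For any $r>0$, it follows that
$$\sum_{i\ge3}|F_i(s+r)-F_i(s)|\lesssim\rho h^{1/2}\sum_{1\le i\le r^2/h^2}i^{-3/4}+\rho\,rh^{-1/2}\sum_{i>r^2/h^2}i^{-5/4}\lesssim\rho\,r^{1/2}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Admissibility gives $\cos\mu\ge(1-\eta)/(1+\eta)$, so $|\mu|\lesssim\sqrt\eta$. It also gives $V_k\dot\gamma\ge1-\eta-\cos\gamma$.

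Suppose that $\cos\gamma<1-\eta$ at some time. If $\gamma>0$, then $\dot\gamma$ stays above a positive constant at all later times. If $\gamma<0$, the same holds at all earlier times. Both cases contradict $|\gamma|\le\pi/4$. Hence $\cos\gamma\ge1-\eta$, which gives $|\gamma|\lesssim\sqrt\eta$ and $|V_k\dot\gamma|\le2\eta$.

Since $\dot x\ge V/4$, the track is a graph over $\mathbb R$. By (5), $y'=\tan\chi$ and $z'=\tan\gamma/\cos\chi$. Differentiating again gives
$$y''=\frac{n\sin\mu}{V_k^2\cos^2\gamma\cos^3\chi},\qquad z''=\frac{V_k\dot\gamma}{V_k^2\cos^3\gamma\cos^2\chi}+y''\tan\gamma\sin\chi .$$
The stated bounds follow. $\blacksquare$

## Appendix C: Proof of Lemma 3

Put $D_k=Y_{k+1}-Y_k$, $M_k=\langle\mu_k^2\rangle$, and $X_k=\langle y_k'^2\rangle$. Write $\mathbf B_k=(B_x,B_y,B_z)$. By (6),
$$|B_x|\le|y_k'|+|\mu_k|,\qquad B_y-B_xy_k'=\frac{\cos\mu_k}{\cos\chi_k},\qquad B_z=-\sin\mu_k\cos\gamma_k .$$
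The tracks have bounded slopes, so $e_k\le\epsilon$ implies
$$y_{k+1}(x+B_x)=y_k(x)+B_y+O(\epsilon),\qquad z_{k+1}(x+B_x)=z_k(x)+B_z+O(\epsilon).$$
Taylor's formula and Lemma 2 give
$$D_k=B_y-1-B_xy_{k+1}'+O(\epsilon+\sqrt\eta\,B_x^2), \tag{21}$$
$$z_{k+1}-z_k=-\sin\mu_k\cos\gamma_k+O(\epsilon+\sqrt\eta\,|B_x|). \tag{22}$$
In particular, all $Y_k$ and $z_k$ are bounded. This justifies the integrations by parts below.

*Upper bound on the spacing.* Since $B_y\le1-B_x^2/2$, Eq. (21) gives, for small $\eta_0$,
$$D_k\le-B_x^2/4+|B_xy_{k+1}'|+C\epsilon\le y_{k+1}'^2+C\epsilon .$$
Evaluating along a maximizing sequence for $Y_{k+1}$ yields $\sup Y_{k+1}\le\sup Y_k+C\epsilon$. This proves the first part of (17).

*Mean spacing.* Substituting $y_{k+1}'=y_k'+D_k'$ into (21) gives
$$D_k=\sqrt{1+y_k'^2}-1-B_xD_k'+O(\epsilon+\mu_k^2+\sqrt\eta\,y_k'^2).$$
By Lemma 2, $\langle D_k'^2\rangle=-\langle D_kD_k''\rangle\lesssim\sqrt\eta\,\langle|D_k|\rangle$. The Cauchy–Schwarz inequality then gives
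$$\langle|B_xD_k'|\rangle\lesssim\eta^{1/4}\big(X_k+M_k+\langle|D_k|\rangle\big).$$
For $|u|\le1$, one has $u^2/3\le\sqrt{1+u^2}-1\le u^2/2$. Absorbing the terms with small coefficients yields
$$\langle|D_k|\rangle\lesssim\epsilon+X_k+M_k,\qquad \langle D_k\rangle\ge X_k/4-C(\epsilon+M_k). \tag{23}$$
Sum the second inequality over $k<m$ and use the first part of (17). This gives
$$\mathcal X_m\lesssim A+m\epsilon+\mathcal M_m . \tag{24}$$

*Bound on the bank.* Multiply (22) by $-V^2y_k''=-\lambda\sin\mu_k$. Young's inequality gives
$$\mu_k^2/C\le-V^2y_k''(z_{k+1}-z_k)+C(\epsilon^2+\eta\,y_k'^2). \tag{25}$$
Now integrate by parts twice in $x$ and sum by parts in $k$. Since $z_0=0$, the result is the exact identity
$$\sum_{k<m}\big\langle y_k''(z_{k+1}-z_k)\big\rangle=\langle Y_mz_m''\rangle-\sum_{k<m}\langle D_kz_{k+1}''\rangle . \tag{26}$$
On the right side, all derivatives fall on the altitudes, for which $V^2|z''|\lesssim\eta$. Also, $\langle|Y_m|\rangle\le A+\sum_{k<m}\langle|D_k|\rangle$. Equations (23), (25), and (26) therefore give
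$$\mathcal M_m\lesssim m\epsilon^2+\eta\,(A+m\epsilon+\mathcal X_m+\mathcal M_m).$$
Insert (24) and absorb the term $\eta\mathcal M_m$. This proves the first bound in (16), and the second follows from (24). Finally, (23) and (16) give
$$\langle Y_m\rangle-\langle Y_0\rangle\ge-C(m\epsilon+\mathcal M_m)\ge-C(\eta A+m\epsilon).\qquad\blacksquare$$

## Appendix D: Proof of Proposition 1

Set $a_k=(\alpha+\ddot w_k)/c$, $b_k=\ddot z_k$, and $\vartheta_k=\theta_k/c$. These satisfy the first recursion in (11), and they satisfy (10) with $u_k=v_k=0$. Steps 1 and 2 of Theorem 1 apply with $Q=0$, so (13) and (14) hold.

It follows that $|z_k|\le3Nc\sigma$ and $|w_k|\le2V$ for $k\le N$. Landau's inequality $\|\dot z_k\|^2\le2\|z_k\|\|\ddot z_k\|$ then gives $|\dot z_k|/V\lesssim c^{1/2}\sigma$. In the forward, abeam, and vertical axes of the leader,
$$\frac{\dot{\mathbf p}_k}V=\Big(1-\frac{w_k\alpha}{V^2},\ \frac{\dot w_k}V,\ \frac{\dot z_k}V\Big)=\big(1+O(c\sigma),\ O(c^{3/2}\sigma),\ O(c^{1/2}\sigma)\big),$$
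$$\mathbf f_k=\Big(-\frac{2\dot w_k\alpha+w_k\dot\alpha}V,\ ca_k-\frac{w_k\alpha^2}{V^2},\ 1+b_k\Big)=\big(O(c\sigma),\ ca_k+O(c^2\sigma^2),\ 1+b_k\big).$$
Both $n_k$ and $n_k\cos\mu_k$ therefore equal $1+b_k+O(\sigma^2)$, and the required limits hold. Orthogonality to these two vectors gives
$$\mathbf B_k=(\xi,1,-\theta_k)+O(c^2\sigma^2),\qquad |\xi|\lesssim c^{3/2}\sigma .$$
The position of the follower at parameter $s+\xi/V$, minus that of the predecessor at $s$, is
$$(\xi,\ 1+cK*\theta_k,\ -K*\theta_k)+O(c^2\sigma^2).$$
As in Step 4 of Theorem 1, this differs from $\mathbf B_k$ by $O(c^2\sigma)=O(\bar\mu^2/\eta)$. $\blacksquare$
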